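\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}

\title{Convex Regression with a Local Penalty:\\ Uniformly Consistent Subgradients and Their Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim (2025) estimates a convex regression function $f_0$ on a cube in $\R^d$ by minimizing the largest slope subject to a bound on the residual sum of squares, and states that the fit and its subgradient are uniformly consistent. We show that the statement about the subgradient fails, even for linear $f_0$. We then construct an estimator, computable by linear programming, for which both statements hold. Its squared error is of smaller order than Lim's bound in every dimension, and its subgradient converges at the optimal uniform rate up to the boundary, adaptively in the H\"older exponent of $\nabla f_0$. We also determine, with no logarithmic gap, the minimax risk of estimating $\nabla f_0$ in $L_q$ for every $1\le q<\infty$ and every H\"older exponent in $[0,1]$. When $f_0$ is only convex and Lipschitz, the minimax integrated squared error of the subgradient is of order $n^{-2/(d+5)}$.
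\end{abstract}

\section{Introduction}

Let $f_0$ be an unknown convex function on $\Omega=[0,1]^d$, observed through
\[y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\]
with independent and identically distributed (iid) pairs $(X_i,y_i)$. The slope of $f_0$ is often the quantity of interest, as when marginal costs are inferred from a cost function. Convex least squares estimates this slope poorly near the boundary of $\Omega$. With $J_\infty(f)=\esssup_\Omega|\nabla f|_\infty$, \citet{Lim} considers three remedies. Problem (A) adds a multiple of $J_\infty(f)$ to the least squares criterion, Problem (B) bounds $J_\infty(f)$, and the main proposal is
\[\text{(C):}\qquad \min_{f\text{ convex}}J_\infty(f)\quad\text{subject to}\quad\frac1n\sum_{i=1}^n(y_i-f(X_i))^2\le s_n .\]
Theorem 3.3 of that paper states that (a) the solution converges to $f_0$ uniformly on $\Omega$ almost surely (a.s.), (b) its subgradients converge to $\nabla f_0$ in the same sense, and (c) its mean squared error at the design points is of order at most $n^{-1/2}\sqrt{\log n}$ for $d\le3$, $n^{-1/2}\log n$ for $d=4$, and $n^{-2/d}$ for $d\ge5$. No rates are given in (a) or (b).

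A bound on the size of the slope does not prevent it from changing abruptly to accommodate one observation near a corner, and we will see that (b) is false for this reason. We therefore keep the form of Problem (C) but make the penalty and the constraint local.

Let $\Q_k$ be the partition of $\Omega$ into half-open dyadic cubes of side $2^{-k}$, closed along the boundary of $\Omega$. Write $N(B)=\#\{i:X_i\in B\}$ and
\[Z_B(f)=N(B)^{-1/2}\Bigl|\sum_{i:X_i\in B}(y_i-f(X_i))\Bigr|,\]
with $Z_B(f)=0$ if $N(B)=0$. Let $\mathcal P$ consist of all intersections of at most $2d+1$ open or closed half-spaces. Given an upper bound $\sigma$ on the noise level, put $V=(d+1)(2d+1)$, $\tau_n=\sigma\sqrt{2(V+2)\log(n+1)}$, and
\[\omega_k(f)=\max_{Q\in\Q_k}\min_{b\in\R^d}\sup_{x\in Q}|\nabla f(x)-b|_\infty,\qquad \eta_k=\max_{Q\in\Q_{k+2}}\frac{2^k\tau_n}{\sqrt{N(Q)}}\in(0,\infty].\]
The supremum is over interior points of $Q$ at which $f$ is differentiable. Our proposal is
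\[\text{(D):}\qquad \min_{f\text{ convex}}\ \min_{k\ge0}\{\omega_k(f)+\eta_k\}\quad\text{subject to}\quad Z_P(f)\le\tau_n\ \text{ for all }P\in\mathcal P .\]
Here $\omega_k$ is $J_\infty$ recentered on each cube, and $\eta_k$ is the accuracy with which the data determine a slope on such a cube.

\paragraph{Literature Review.}
\citet{SS} proved that least squares subgradients converge uniformly on compact subsets of the interior. Their failure at the boundary was established by \citet{GS} and \citet{Liao}. The latter paper proposes bounding the slopes around a reference vector, which is a global version of our recentering. \citet{LSW} obtained optimal uniform rates for a univariate convex function.

For $f_0$ itself, the minimax squared $L_2$ risk over Lipschitz convex functions is of order $n^{-4/(d+4)}$. Least squares misses this rate when $d\ge5$ \citep{KGGS} and also when $d=4$ \citep{Wang}. \citet{KP} attain it up to logarithms in polynomial time, for a known design density, by imposing constraints on many simplices. That construction is the closest predecessor of our constraint. Combining the minimax rate with the inequality $\|\nabla f-\nabla g\|_2^2\le C\|f-g\|_2^{2/3}$ of \citet{DM} gives a squared $L_2$ error of order $n^{-4/(3d+12)}$ for the subgradient. We know of no earlier determination of the minimax rate for the subgradient of a nonsmooth convex regression function. Rates for derivatives under smoothness alone are due to \citet{Stone}.

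Several of our tools are borrowed. Minimizing a penalty under multiscale residual constraints goes back to \citet{Nem}; see also \citet{DKM} and \citet{GLM}. \citet{Dum} and \citet{DMS} combine local averages with convexity to form confidence bands. The balance between $\omega_k$ and $\eta_k$ is in the spirit of \citet{Lep}. The sets $S(x,t)$ in our proofs are slices of Macbeath regions \citep{BL}. Lemma \ref{lem:key} is a variable-height analogue, for functions, of the bound that \citet{AAFM} derive by pairing caps of a convex body with caps of its polar.

\paragraph{Main Contributions of This Paper.}
\begin{enumerate}
\item[(1)] Uniform Consistency: Problem (C) does not have property (b) (Proposition \ref{prop:fail}). Problem (D) has properties (a) and (b) for every design with full support, and improves (c) to $(\log n/n)^{4/(d+4)}$ in all dimensions (Theorem \ref{thm:cons}).
\item[(2)] Rates up to the Boundary: When the design density is bounded below, the same estimator and its subgradient attain the optimal uniform rates for every H\"older exponent in $(0,1]$. Without any differentiability, its subgradient is optimal up to logarithms in every $L_q$ with $q<\infty$ (Theorem \ref{thm:rates}).
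\item[(3)] Minimax Rates for the Subgradient: We find the exact order of the minimax $L_q$ risk for all H\"older exponents in $[0,1]$. The exponent has up to two elbows as a function of $q$ (Theorem \ref{thm:minimax}).
\end{enumerate}

\paragraph{Organization of This Paper.}
Section \ref{sec:LP} defines the estimator through linear programs (LPs), Section \ref{sec:main} states the results, and Section \ref{sec:concl} lists open questions. All proofs are in the appendices.

\paragraph{Notation and Definitions.}
We write $|\cdot|_p$ for the $\ell_p$ norm, $e_i$ for the coordinate vectors, $\mathbf 1=(1,\dots,1)$, and $\rho_n=(\log n)/n$. For $0<\vartheta<1/2$, let $\Omega_\vartheta=[\vartheta,1-\vartheta]^d$.

Fix $L\ge1$. The class $\F(0,L)$ consists of the convex $f:\Omega\to[-L,L]$ with $|f(x)-f(z)|\le L|x-z|_1$. For $0<\alpha\le1$, the class $\F(\alpha,L)$ consists of the continuously differentiable $f\in\F(0,L)$ with $|\nabla f(x)-\nabla f(z)|_\infty\le L|x-z|_\infty^\alpha$. These classes decrease in $\alpha$ and are compact in the supremum norm.

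The positive constants $c,C,n_0$ may change from line to line. They depend only on $d,L,\sigma$ and, where these are present, $\kappa,\alpha,q,\vartheta$.

\section{LP Formulation of Problem (D)}\label{sec:LP}

The estimator we analyze is the following discretization of Problem (D). The \emph{nodes} are the design points and the points of the grid $\Omega\cap n^{-2}\mathbb Z^d$. For each $k$ with $\eta_k<\infty$, consider the LP in the variables $f_z\in\R$, $\beta_z\in\R^d$, $b_Q\in\R^d$ and $M\in\R$:
\begin{equation}\label{LP}
\begin{aligned}
\min\quad&M\\
\text{subject to}\quad&f_{z'}\ge f_z+\beta_z\cdot(z'-z)&&\text{for all nodes }z,z',\\
&|\beta_z-b_Q|_\infty\le M&&\text{for all }Q\in\Q_k\text{ and nodes }z\in Q,\\
&\Bigl|\sum_{i:X_i\in P}(y_i-f_{X_i})\Bigr|\le\tau_n\sqrt{N(P)}&&\text{for all }P\in\mathcal P.
\end{aligned}
\end{equation}
Let $M_k$ be its value. Choose $\hat k$ minimizing $M_k+\eta_k$, and let $(\hat f_z,\hat\beta_z,\hat b_Q)$ be any solution for $k=\hat k$. For $x\in\R^d$, set
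\begin{equation}\label{est}
\tilde f_n(x)=\max_z\{\hat f_z+\hat\beta_z\cdot(x-z)\},\qquad \hat f_n(x)=\tilde f_n\bigl((1-2/n)x+\mathbf 1/n\bigr).
\end{equation}
If there is no feasible LP, set $\hat f_n=0$. The small contraction in (\ref{est}) lets us pass from slopes at the nodes to slopes everywhere. The subdifferential $\partial\hat f_n(x)$ is that of a function on $\R^d$, so it is bounded even at boundary points of $\Omega$.

\begin{proposition}\label{prop:LP}
There are $O(\log n)$ programs (\ref{LP}), each of size polynomial in $n$ for fixed $d$. Under A1, A2 and A4 below, the event
\[\mathcal E_n=\{Z_P(f_0)\le\tau_n\text{ for all }P\in\mathcal P\}\]
has probability at least $1-2n^{-2}$. On this event, every program is feasible and $M_k\le\omega_k(f_0)$.
\end{proposition}

\section{Main Results}\label{sec:main}

We use the following assumptions.
\begin{enumerate}
\item[A1.] $f_0\in\F(0,L)$ for some unknown $L$.
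\item[A2.] The pairs $(X_i,y_i)$ are iid in $\Omega\times\R$, with $y_i=f_0(X_i)+\varepsilon_i$.
\item[A3.] The distribution of $X_1$ has support $\Omega$.
\item[A4.] $\E[\exp(\lambda\varepsilon_1)\mid X_1]\le\exp(\sigma^2\lambda^2/2)$ for all $\lambda\in\R$.
\item[A5.] $f_0$ is continuously differentiable on $\Omega$.
\item[A6.] For some $\kappa>0$, $\PP(X_1\in B)\ge\kappa\vol(B)$ for all Borel $B\subset\Omega$.
\end{enumerate}
Assumptions A1--A4 cover the setting of \citet{Lim} after rescaling the cube, and they allow heteroscedastic errors of unknown variance. Assumption A5 holds whenever $f_0$ is convex near $\Omega$ and differentiable at each point of $\Omega$.

Our first result explains why the estimator has to be changed. Its conditions on $s_n$ are met by the choice in Theorem 3.3 of \citet{Lim}. The proof is in Appendix \ref{app:fail}.

\begin{proposition}\label{prop:fail}
Let $f_0(x)=\mathbf 1\cdot x$, let $X_i$ be uniform on $\Omega$, and let $\varepsilon_i\sim N(0,1)$ be independent of the design. Suppose that $s_n\to1$ and that $f_0$ is feasible for Problem (C) with probability tending to one. Then, with probability bounded away from zero for large $n$, every solution $f$ of Problem (C) satisfies
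\[\esssup_{\Omega}|\nabla f-\nabla f_0|_\infty\ge1/3 .\]
\end{proposition}

Theorem \ref{thm:cons}, proved in Appendix \ref{app:cons}, is the corrected and strengthened counterpart of Lim's theorem.

\begin{theorem}\label{thm:cons}
Let $\hat f_n$ be given by (\ref{est}).
\begin{enumerate}
\item[(a)] Under A1--A4, $\ \sup_{x\in\Omega}|\hat f_n(x)-f_0(x)|\to0$ a.s.
\item[(b)] Under A1--A5, $\ \sup_{x\in\Omega}\sup_{\beta\in\partial\hat f_n(x)}|\beta-\nabla f_0(x)|_\infty\to0$ a.s.
\item[(c)] Under A1--A4, for every $d\ge1$, a.s.\ for all large $n$,
\[\frac1n\sum_{i=1}^n(\hat f_n(X_i)-f_0(X_i))^2\le C\rho_n^{4/(d+4)} .\]
\end{enumerate}
\end{theorem}

To describe the rates for the subgradient, put
\[q_1=\frac{2(d+4)}{d+5},\qquad q_2=\frac{(1+\alpha)(d+4)}{\alpha}\quad(q_2=\infty\text{ if }\alpha=0),\]
and define
\begin{equation}\label{rate}
r(\alpha,q)=\begin{cases}
\dfrac{q}{d+4},&1\le q\le q_1,\\[2ex]
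\dfrac{2(\alpha q+1-\alpha)}{d+5+\alpha(d+3)},&q_1\le q\le q_2,\\[2ex]
\dfrac{\alpha q+(1-\alpha)d}{d+2+2\alpha},&q_2\le q<\infty.
\end{cases}
\end{equation}
This function is continuous in $q$. It equals $2/(d+5)$ at $q_1$ and, when $\alpha>0$, it equals $2$ at $q_2$. The next theorem is proved in Appendix \ref{app:rates}.

\begin{theorem}\label{thm:rates}
Assume A2, A4, A6 and $f_0\in\F(\alpha,L)$, where $0\le\alpha\le1$. Let $1\le q<\infty$. For $n\ge n_0$, the following hold with probability at least $1-3n^{-2}$, and hence a.s.\ for all large $n$.
\begin{enumerate}
\item[(a)] $\sup_{x\in\Omega}|\hat f_n(x)-f_0(x)|\le C\rho_n^{(1+\alpha)/(d+2+2\alpha)}$.
\item[(b)] If $\alpha>0$, then $\sup_{x\in\Omega}\sup_{\beta\in\partial\hat f_n(x)}|\beta-\nabla f_0(x)|_\infty\le C\rho_n^{\alpha/(d+2+2\alpha)}$.
\item[(c)] $\int_\Omega|\hat f_n-f_0|^{d+4}\le C\rho_n^2$, and
\[\int_\Omega|\nabla\hat f_n-\nabla f_0|_\infty^q\le C\rho_n^{r(0,q)},\qquad\int_{\Omega_\vartheta}|\nabla\hat f_n-\nabla f_0|_\infty^q\le C\rho_n^{r(\alpha,q)} .\]
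\end{enumerate}
\end{theorem}

The estimator $\hat f_n$ uses none of $\alpha,L,q,\kappa$. Our last theorem shows that the exponents for the subgradient cannot be improved, and that the logarithm can be removed for finite $q$. It is proved in Appendix \ref{app:minimax}.

\begin{theorem}\label{thm:minimax}
Let $d\ge1$, $0\le\alpha\le1$, $1\le q<\infty$ and $n\ge n_0$.
\begin{enumerate}
\item[(a)] Under A2, A4 and A6, there is an estimator $\check f_n$ with values in $\F(\alpha,L)$ such that
\[\sup_{f_0\in\F(\alpha,L)}\E\int_\Omega|\nabla\check f_n-\nabla f_0|_\infty^q\le Cn^{-r(\alpha,q)} .\]
\item[(b)] For the uniform design with independent $N(0,\sigma^2)$ errors, every estimator $\hat g$ of the gradient satisfies
\[\sup_{f_0\in\F(\alpha,L)}\E\int_\Omega|\hat g-\nabla f_0|_\infty^q\ge cn^{-r(\alpha,q)} .\]
\item[(c)] In the model of (b) with $\alpha>0$, the rates in Theorem \ref{thm:rates} (a) and (b) are optimal, including the logarithm: for some $f_0\in\F(\alpha,L)$, any given estimator has uniform error at least $c$ times the stated rate with probability at least $c$.
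\end{enumerate}
\end{theorem}

\begin{remark}
For $\alpha=0$ and $q=2$ the minimax risk is of order $n^{-2/(d+5)}$. This is polynomially smaller than the bound $n^{-4/(3d+12)}$ recalled in the introduction, and polynomially larger than the rate $n^{-2/(d+4)}$ for functions with a Lipschitz gradient. In the three ranges of (\ref{rate}), the least favorable functions have their curvature spread evenly, concentrated near hyperplanes, and concentrated in all directions near isolated points.
\end{remark}

\section{Conclusions}\label{sec:concl}

Penalizing the local oscillation of the subgradient gives uniform consistency up to the boundary, which penalizing its size does not. Three questions remain.
\begin{enumerate}
\item[(1)] The programs (\ref{LP}) have $n^{O(d^2)}$ constraints, and we have not tested them numerically. A much smaller family would be needed in practice.
\item[(2)] The estimator $\check f_n$ uses $\alpha$ and $L$, and also $q$ when $q>q_2$. We make no claim about its computation. We do not know whether a single estimator attains all the exact rates.
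\item[(3)] For $\alpha>0$ and $q>q_1$, our bound $\rho_n^{r(\alpha,q)}$ for $\hat f_n$ is in general restricted to interior cubes. Extending it to $\Omega$ may require a partition whose resolution varies in space.
\end{enumerate}

\appendix

\section{Proof of Proposition \ref{prop:LP}}\label{app:LP}

If $\eta_k<\infty$, every cube of $\Q_{k+2}$ is occupied, so $2^{(k+2)d}\le n$. By Sauer's lemma, half-spaces cut out at most $(n+1)^{d+1}$ subsets of the design, so $\mathcal P$ cuts out at most $(n+1)^V$. This proves the claims about size. Given the design, A4 yields $\PP(Z_P(f_0)>\tau_n)\le2(n+1)^{-V-2}$, and a union bound applies.

For a node $z\in Q\in\Q_k$, let $\beta_z^0$ be a limit of gradients of $f_0$ at interior points of $Q$ tending to $z$. It is a subgradient of $f_0$ at $z$, it satisfies $|\beta_z^0|_\infty\le L$, and it equals $\nabla f_0(z)$ under A5. Let $b_Q^0$ attain the minimum in the definition of $\omega_k(f_0)$. On $\mathcal E_n$, the point $(f_0(z),\beta_z^0,b_Q^0,\omega_k(f_0))$ is feasible for (\ref{LP}). \qed

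\section{Proof of Proposition \ref{prop:fail}}\label{app:fail}

The design points are a.s.\ interior. The mean squared residual of the best constant tends to $1+d/12$. So, with probability tending to one, $f_0$ is feasible and no constant is. Any solution $f$ then has $0<J_\infty(f)\le1$. The root mean square of $u=f-f_0$ over the design is at most $2\sqrt{s_n}\le3$, and $J_\infty(u)\le2$. Hence $|u|\le3+2d$ in the interior of $\Omega$.

Let $j$ minimize $f_0(X_j)$. Since $\PP(f_0(X_1)\le s)=s^d/d!$ for $s\le1$, the event
\[\varepsilon_j>3+2d,\qquad f_0(X_i)\ge2f_0(X_j)\ \text{ for all }i\ne j\]
has limiting probability $2^{-d}\PP(\varepsilon_1>3+2d)>0$. On this event, $y_j>f(X_j)$.

Suppose that $f(X_i)>f(X_j)$ for all $i\ne j$. For small $\epsilon>0$, the convex function $g=\max\{f,f(X_j)+\epsilon\}$ differs from $f$ at no design point except $X_j$. It has a strictly smaller residual sum of squares, and $J_\infty(g)\le J_\infty(f)$. Then $(1-\epsilon')g$ is feasible for small $\epsilon'>0$ and has a smaller penalty than $f$, a contradiction. Thus $f(X_i)\le f(X_j)$ for some $i\neq j$, and
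\[u(X_j)-u(X_i)\ge f_0(X_i)-f_0(X_j)\ge\tfrac13\{f_0(X_i)+f_0(X_j)\}\ge\tfrac13|X_i-X_j|_1 .\]
Therefore $J_\infty(u)\ge1/3$. \qed

\begin{remark}
The function $g$ also improves on $f$ in Problems (A) and (B). In this example, their solutions therefore cannot be uniformly consistent together with their subgradients. This affects Theorems 3.1 and 3.2 of \citet{Lim} and, in the same way, Theorems 3 and 4 of \citet{Liao}.
\end{remark}

\section{Auxiliary Lemmas}

We use two classical facts. By John's theorem, a convex body lies between an ellipsoid and its dilate by $d$ about its center, and the factor is $\sqrt d$ for a symmetric body. In particular, $\vol(S)\vol(S^\circ)\ge c$ for a symmetric body $S$ with polar $S^\circ$. By Auerbach's lemma, for each symmetric body $S$ there is a parallelepiped $\Pi$ with $S/d\subset\Pi\subset S$.

\begin{lemma}\label{lem:cube}
Divide a cube $Q$ of side $\delta$ into $4^d$ equal subcubes. Let $Y\subset Q$, and let $u:Y\to\R$ satisfy $|u(z')-u(z)-b\cdot(z'-z)|\le\mu|z'-z|_1$ on $Y$. Suppose that, for some $a\geq0$, each subcube contains a point of $Y$ where $u\le a$ and one where $u\ge-a$. Then $|b|_1\le4a/\delta+2d\mu$ and $\sup_Y|u|\le5a+3d\delta\mu$.
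\end{lemma}

\begin{proof}
There are two opposite corner subcubes such that $b\cdot(z'-z)\ge\delta|b|_1/2$ for $z$ in the first and $z'$ in the second. Taking $u(z)\ge-a$ and $u(z')\le a$ gives $\delta|b|_1/2\le2a+d\delta\mu$. The oscillation of $u$ on $Y$ is at most $\delta|b|_1+d\delta\mu$, which gives the second bound.
\end{proof}

\subsection{Sections of a convex function}

Let $H:\R^d\to\R$ be convex, $\Lambda$-Lipschitz for $|\cdot|_1$, and tend to infinity at infinity. For $t>0$, define
\[S(x,t)=\{v:H(x+v)+H(x-v)-2H(x)\le t\}.\]
This is a symmetric convex body. Along each ray from $v=0$, the second difference is convex, starts at zero, and crosses the level $t$ exactly once. Hence the norm with unit ball $S(x,t)$, and the volume of $S(x,t)$, are continuous in $(x,t)$. We need three properties.
\begin{enumerate}
\item[(S1)] $S(x,\lambda t)\subset\lambda S(x,t)$ for $\lambda\ge1$.
\item[(S2)] If the affine function $\ell$ supports $H$ at $x$, then $0\le H-\ell\le t$ on $x+S(x,t)$.
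\item[(S3)] If $y\in x+S(x,t)/8$, then $S(x,t)\subset4S(y,t)$ and $S(y,t)\subset4S(x,t)$.
\end{enumerate}
The first two follow directly from convexity. For (S3), let $y-x$ and $v$ lie in $S(x,t)/2$. Then (S2) gives $v\in S(y,2t)\subset2S(y,t)$, so $S(x,t)\subset4S(y,t)$. If $y-x\in S(x,t)/8$, it follows that $x-y\in S(y,t)/2$, and we can exchange $x$ and $y$.

For $\rho>0$, the \emph{critical height} $t(x)$ is the unique solution of
\begin{equation}\label{crit}
t^2\vol S(x,t)=\rho .
\end{equation}
It is continuous in $x$. The following estimate underlies all of our integrated bounds.

\begin{lemma}\label{lem:key}
Let $t(\cdot)$ be either a positive constant or the critical height, and put $S_x=S(x,t(x))$. Then
\[\int_{\R^d}\frac{t(x)^d}{\vol(S_x)^2}\,dx\le C\Lambda^d .\]
In particular, the critical height satisfies $\int t(x)^{d+4}dx\le C\Lambda^d\rho^2$.
\end{lemma}

\begin{proof}
\textit{\textbf{Step 1:}} We attach a large set of slopes to each $x$. Write $t=t(x)$, and let $\|\cdot\|_x$ be the norm with unit ball $S_x$. The approximate subdifferential
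\[U_x=\{\beta:H(x+v)\ge H(x)+\beta\cdot v-t\text{ for all }v\}\subset[-\Lambda,\Lambda]^d\]
has support function $h(v)=\inf_{\lambda>0}\{H(x+\lambda v)-H(x)+t\}/\lambda$; see Section 23 of \citet{Rock}. If $\|v\|_x=1$, then for all $\lambda,\lambda'>0$,
\[\frac{H(x+\lambda v)-H(x)+t}{\lambda}+\frac{H(x-\lambda'v)-H(x)+t}{\lambda'}\ge t .\]
To see this, subtract a supporting affine function from $H$. The left side is unchanged, and both increments become nonnegative. The inequality is then clear if $\min(\lambda,\lambda')\le1$. Otherwise, by convexity, the left side is at least $H(x+v)+H(x-v)-2H(x)=t$.

Thus $h(v)+h(-v)\ge t\|v\|_x$, that is, $U_x-U_x\supset tS_x^\circ$. By John's theorem, $U_x$ contains a translate of $(U_x-U_x)/(2d)$, and hence of $tS_x^\circ/(2d)$. Therefore
\begin{equation}\label{Kx}
K_x=\Bigl\{\beta:H(x+v)\ge H(x)+\beta\cdot v+\frac{t(x)}{4d}\|v\|_x-t(x)\text{ for all }v\Bigr\}\subset U_x
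\end{equation}
contains a translate of $tS_x^\circ/(4d)$. It follows that $\vol(K_x)\ge c\,t(x)^d/\vol(S_x)$. The set $\{(x,\beta):\beta\in K_x\}$ is closed.

\textit{\textbf{Step 2:}} We show that each slope is attached to few points. Fix a compact $W\subset\R^d$, and let $A_\beta=\{y\in W:\beta\in K_y\}$. If this compact set is nonempty, choose $x\in A_\beta$ minimizing $\vol(S_x)$. In both cases of the lemma, $t(y)\le t(x)$ for all $y\in A_\beta$. Add the inequality in (\ref{Kx}) at $x$, with $v=y-x$, to the one at $y$, with $v=x-y$. This gives
\[\frac{t(x)}{4d}\|y-x\|_x\le t(x)+t(y)\le2t(x).\]
So $A_\beta\subset x+8dS_x$, and $\int_{A_\beta}dy/\vol(S_y)\le(8d)^d$. By Fubini's theorem,
\[c\int_W\frac{t(y)^d}{\vol(S_y)^2}\,dy\le\int_W\frac{\vol(K_y)}{\vol(S_y)}\,dy=\int_{[-\Lambda,\Lambda]^d}\int_{A_\beta}\frac{dy}{\vol(S_y)}\,d\beta\le(16d\Lambda)^d .\]
Let $W$ increase to $\R^d$. The last claim follows from (\ref{crit}).
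\end{proof}

To treat the boundary, we extend $f\in\F(0,L)$ to $\R^d$ by
\[\bar f(x)=\min_{z\in\Omega}\{f(z)+L|x-z|_1\}+L\min_{z\in\Omega}|x-z|_1 .\]
Both terms are convex and $L$-Lipschitz, and $\bar f$ tends to infinity at infinity. Write $S_f(x,t)$ and $t_f(x)$ for the sections and the critical height of $\bar f$. For $x\in\Omega$,
\begin{equation}\label{box}
\{v:|v|_1\le t/(4L)\}\subset S_f(x,t)\subset\{v:|v_i|\le\min(x_i,1-x_i)+t/L\text{ for all }i\}.
\end{equation}
The first inclusion comes from the Lipschitz bound, and the second from the second term of $\bar f$. The first inclusion and (\ref{crit}) imply
\begin{equation}\label{size}
t_f(x)\le C\rho^{1/(d+2)},\qquad\vol S_f(x,t_f(x))\ge c\rho^{d/(d+2)} .
\end{equation}

\begin{lemma}\label{lem:cover}
Let $f,g\in\F(0,L)$ and $0<t\le L$. Then $\Omega$ is covered by at most $Ct^{-d/2}$ parallelepipeds, on each of which $\bar f-\bar g$ is within $t$ of an affine function.
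\end{lemma}

\begin{proof}
Use the sections of $H=\bar f+\bar g$, and put $\epsilon=1/(17d)$. Let $x_1,\dots,x_m\in\Omega$ be points for which the sets $x_j+\epsilon S_j$ are disjoint, where $S_j=S(x_j,t)$. By (\ref{box}), these sets lie in a fixed cube, so $\sum_j\vol(S_j)\le C$. By (S3), the integral of $(\vol S(y,t))^{-2}$ over $x_j+\epsilon S_j$ is at least $c/\vol(S_j)$. Lemma \ref{lem:key} then gives $\sum_j1/\vol(S_j)\le Ct^{-d}$. By the Cauchy--Schwarz inequality, $m\le Ct^{-d/2}$.

Take such a family that is maximal. For each $x\in\Omega$, the set $x+\epsilon S(x,t)$ meets some $x_j+\epsilon S_j$. Two applications of (S3) give $S(x,t)\subset16S_j$, so $x\in x_j+S_j/d$. Choose parallelepipeds with $S_j/d\subset\Pi_j\subset S_j$. The sets $x_j+\Pi_j$ cover $\Omega$. Since $S_j\subset S_f(x_j,t)\cap S_g(x_j,t)$, (S2) completes the proof.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $f,g\in\F(0,L)$, $x\in\Omega$, $0<t\le L$ and $S=S_g(x,t)$, and let $\ell$ support $\bar g$ at $x$. Suppose that every convex body $B\subset\Omega\cap(x+S)$ with $\vol(B)\ge\frac12(16d)^{-d}\vol(S)$ contains a point where $f-g\le a$. Then
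\[\bar f\le\ell+a+2t\quad\text{on }x+S/(16d).\]
\end{lemma}

\begin{proof}
Let $\xi_i=t/(8dL)$ if $x_i\le1/2$, and $\xi_i=-t/(8dL)$ otherwise. By (\ref{box}), $\xi\in S/2$. If $v\in S$ and $x_i\le1/2$, then (\ref{box}) also gives $0\le x_i+\xi_i+v_i/(8d)\le\frac12+\frac18+\frac3{16}$. The case $x_i>1/2$ is symmetric. Hence $x+\xi+S/(8d)\subset\Omega\cap(x+S)$.

Suppose the convex function $\bar f-\ell$ exceeds $a+t$ at some $y\in x+\xi+S/(16d)$. Then it exceeds $a+t$ on a closed half-space with $y$ on its boundary. Let $B$ be the half of $y+S/(16d)$ lying in this half-space. By (S2), $f-g>a$ on $B$, contrary to the hypothesis. So $\bar f-\ell\le a+t$ on $x+\xi+S/(16d)$. Removing the shift $\xi$ costs at most $4L|\xi|_1=t/2$.
\end{proof}

\subsection{A fixed family of ellipsoids}

\begin{lemma}\label{lem:dict}
There is a family $\mathcal D$ of ellipsoids in $\R^d$ with the following properties.
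\begin{enumerate}
\item[(i)] Every convex body $B$ contains some $E\in\mathcal D$ with $\vol(E)\ge c\vol(B)$.
\item[(ii)] For every symmetric convex body $S$, every $x$ and every $R\ge2$, at most $R^C$ members of $\mathcal D$ satisfy $E\subset x+RS$ and $\vol(E)\ge\vol(S)/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{half} of an ellipsoid is its dilate by $1/2$ about its center. Call two ellipsoids close if each contains the half of the other. Let $\mathcal D'$ be a maximal family in which no two distinct members are close, and let $\mathcal D$ consist of their halves. The John ellipsoid of $B$ is close to a member of $\mathcal D'$, which proves (i).

Closeness is affine invariant, so for (ii) we may assume that $x=0$ and $B_2\subset S\subset\sqrt dB_2$, where $B_2$ is the Euclidean unit ball. The members of $\mathcal D'$ to be counted have the form $z+AB_2$, with $A$ positive definite and $|z|_2,\|A\|,\|A^{-1}\|\le R^{C_1}$. Two of them are close if $|z-z'|_2+\|A-A'\|\le R^{-C_1}/2$. Thus the parameters form a separated subset of a bounded set in fixed dimension, and there are at most $R^C$ of them.
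\end{proof}

Assume A6. By (ii), at most $n^C$ members of $\mathcal D$ lie in $\Omega$ and have volume at least $1/n$. Chernoff's bound gives $\PP(N(E)<\kappa n\vol(E)/2)\le\exp(-\kappa n\vol(E)/8)$ for each of them. In view of (i), for a suitable $c$ the event
\[\mathcal A_n=\{N(B)\ge cn\vol(B)\text{ for all convex }B\subset\Omega\text{ with }\vol(B)\ge n^{-(d+1)/(d+2)}\}\]
satisfies
\begin{equation}\label{An}
\PP(\mathcal A_n^c)\le n^C\exp(-cn^{1/(d+2)})\qquad\text{for }n\ge n_0 .
\end{equation}

\subsection{From functions to gradients}

The two inequalities proved below are of Gagliardo--Nirenberg type \citep{Nir}. We include proofs adapted to the cube.

\begin{lemma}\label{lem:GN}
Let $0<\rho\le1$, and put
\begin{equation}\label{pnu}
p=\max\Bigl\{d+4,\frac{\alpha q}{1+\alpha}\Bigr\},\qquad\nu=2+\frac{(1+\alpha)(p-d-4)}{d+2+2\alpha}.
\end{equation}
Let $g\in\F(\alpha,L)$, let $f$ be a possibly random member of $\F(0,L)$, and suppose that $u=f-g$ satisfies $\E\int_\Omega|u|^p\le C\rho^\nu$. Then $\E\int_{\Omega_\vartheta}|\nabla u|_\infty^q\le C\rho^{r(\alpha,q)}$. If $f$ takes values in $\F(\alpha,L)$, the same bound holds on $\Omega$.
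\end{lemma}

\begin{proof}
\textit{\textbf{Step 1:}} We show that
\begin{equation}\label{GN1}
\int_\Omega|\nabla u|_\infty^{2p/(p+1)}\le C\Bigl(\int_\Omega|u|^p\Bigr)^{1/(p+1)} .
\end{equation}
By Fubini's theorem and Jensen's inequality, it suffices to treat $d=1$. Using Bernstein polynomials and Fatou's lemma, we may assume that $f$ and $g$ are smooth. For an interval $I$, put $\mu(I)=\int_I(2L+f''+g'')$ and $m(I)=(|I|^{-1}\int_I|u|^p)^{1/p}$. Since $\min_I|u'|\le4m(I)/|I|$, we have $\max_I|u'|\le\mu(I)+4m(I)/|I|$.

Note that $m([0,1])\le2L\le\mu([0,1])\le6L$. By continuity, each $s$ with $u(s)\ne0$ has an interval $I=[s-h,s+h]\cap[0,1]$, with $h>0$, for which $m(I)=|I|\mu(I)$. On such an interval,
\[\int_I|u'|^{2p/(p+1)}\le25|I|\mu(I)^{2p/(p+1)}=25\,\mu(I)^{p/(p+1)}\Bigl(\int_I|u|^p\Bigr)^{1/(p+1)} .\]
By the Besicovitch covering theorem, a subfamily with bounded overlap covers $\{u\ne0\}$. Moreover, $u'=0$ almost everywhere on $\{u=0\}$. Summing and applying H\"older's inequality proves (\ref{GN1}).

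\textit{\textbf{Step 2:}} For $\alpha>0$, we show that
\begin{equation}\label{GN2}
\int_{\Omega_\vartheta}|\nabla u|_\infty^{p(1+\alpha)/\alpha}\le C\int_\Omega|u|^p .
\end{equation}
Let $u$ be differentiable at $x\in\Omega_\vartheta$, with $\gamma=|\partial_iu(x)|\in(0,2L]$. Consider the segment of length $h=\vartheta(\gamma/(4L))^{1/\alpha}$ from $x$ in the direction $\operatorname{sign}(\partial_iu(x))e_i$. Along it, $\partial_if$ is monotone and $\partial_ig$ varies by at most $\gamma/4$. So $\partial_iu$ keeps its sign and has modulus at least $\gamma/2$, and the average of $|u|$ on the segment is at least $\gamma h/8$. Thus $\gamma^{(1+\alpha)/\alpha}$ is at most $C$ times the maximal function of $u1_\Omega$ in direction $e_i$ at $x$. The Hardy--Littlewood inequality gives (\ref{GN2}).

If $f\in\F(\alpha,L)$, take $h=(\gamma/(4L))^{1/\alpha}\le1/2$. Then $\partial_iu$ varies by at most $\gamma/2$ in either direction, and one of the two segments lies in $\Omega$. Hence (\ref{GN2}) holds on all of $\Omega$.

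\textit{\textbf{Step 3:}} If $q\le q_2$, then $p=d+4$ and $\nu=2$. By (\ref{GN1}) and Jensen's inequality, $\E\int_\Omega|\nabla u|_\infty^{q_1}\le C\rho^{2/(d+5)}$. This settles $q\le q_1$ by H\"older's inequality. It settles $q>q_1$ for $\alpha=0$ because $|\nabla u|_\infty\le2L$. For $\alpha>0$, (\ref{GN2}) gives the bound $C\rho^2$ at $q_2$, and H\"older's inequality covers $[q_1,q_2]$, on which $r(\alpha,\cdot)$ is affine. Finally, if $q>q_2$, then $\nu=r(\alpha,q)$ and (\ref{GN2}) applies directly.
\end{proof}

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

By A3 and the strong law, $\eta_k\to0$ a.s.\ for each fixed $k$. With Proposition \ref{prop:LP} and the Borel--Cantelli lemma, this shows that $\mathcal E_n\cap\{\eta_0\le1\}$ occurs for all large $n$ a.s. We work on this event and write $u=\tilde f_n-f_0$. Since $\tilde f_n(z)=\hat f_z$ at the nodes, both functions satisfy the residual constraints. Hence
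\begin{equation}\label{mean}
\Bigl|\frac1{N(P)}\sum_{i:X_i\in P}u(X_i)\Bigr|\le\frac{2\tau_n}{\sqrt{N(P)}}\qquad\text{for }P\in\mathcal P\text{ with }N(P)\ge1 .
\end{equation}

\textit{\textbf{Step 1:}} We bound the errors at the nodes. Fix $k$ with $\eta_k<\infty$, put $\Delta_k=\omega_k(f_0)+\eta_k$, and take $\beta^0_z$ and $b^0_Q$ from Appendix \ref{app:LP}. By the choice of $\hat k$, we have $M_{\hat k}+\eta_{\hat k}\le\Delta_k$.

Let $k'=\max(k,\hat k)$, $\delta=2^{-k'}$ and $Q\in\Q_{k'}$. Let $Q_1\in\Q_{\hat k}$ and $Q_2\in\Q_k$ contain $Q$, and put $b=\hat b_{Q_1}-b^0_{Q_2}$. For nodes $z,z'\in Q$, the subgradient inequalities at $z$ and at $z'$ give
\[|u(z')-u(z)-b\cdot(z'-z)|\le2\Delta_k|z'-z|_1 .\]
By (\ref{mean}), Lemma \ref{lem:cube} applies to the nodes in $Q$ with $a=2\delta\eta_{k'}\le2\delta\Delta_k$. It gives $|b|_1\le C\Delta_k$, and at every node $z$,
\begin{equation}\label{nodes}
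|\hat\beta_z-\beta_z^0|_\infty\le C\Delta_k,\qquad|u(z)|\le C2^{-k}\Delta_k .
\end{equation}
Now take $k=0$, for which $\Delta_0\le L+1$. We find that $f_0$ and the restrictions of $\tilde f_n$ and $\hat f_n$ to $\Omega$ lie in $\F(0,L_1)$ for a constant $L_1$, and that
\begin{equation}\label{close}
\sup_\Omega|\hat f_n-\tilde f_n|\le C/n .
\end{equation}
When the auxiliary lemmas are applied to these functions, $L_1$ replaces $L$.

\textit{\textbf{Step 2:}} The grid has mesh $n^{-2}$, and $2^{-k}\eta_k\ge\tau_n/\sqrt n\ge c/n$. So (\ref{nodes}) and (\ref{close}) give, for every $k$,
\begin{equation}\label{oracle0}
\sup_\Omega|\hat f_n-f_0|\le C2^{-k}\Delta_k .
\end{equation}
Since $\omega_k(f_0)\le L$, letting $n\to\infty$ and then $k\to\infty$ proves (a).

\textit{\textbf{Step 3:}} Assume A5. Let $x\in\Omega$ and $x'=(1-2/n)x+\mathbf 1/n$. Every element of $\partial\hat f_n(x)$ equals $(1-2/n)\beta$ for some $\beta\in\partial\tilde f_n(x')$. The points $x'\pm e_i/n$ lie in $\Omega$, so there are nodes $z^\pm$ within $\ell_\infty$ distance $n^{-2}$ of them. Monotonicity of subgradients gives $(\hat\beta_{z^\pm}-\beta)\cdot(z^\pm-x')\ge0$. As all slopes are bounded,
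\[(\hat\beta_{z^-})_i-C/n\le\beta_i\le(\hat\beta_{z^+})_i+C/n .\]
If $\eta_k<\infty$, then $|z^\pm-x|_\infty\le3/n<2^{-k}$. The cubes of $\Q_k$ containing $z^\pm$ and $x$ therefore have intersecting closures, and $|\nabla f_0(z^\pm)-\nabla f_0(x)|_\infty\le4\omega_k(f_0)$. Together with (\ref{nodes}), this yields
\begin{equation}\label{oracle1}
\sup_{x\in\Omega}\sup_{\beta\in\partial\hat f_n(x)}|\beta-\nabla f_0(x)|_\infty\le C\min_k\Delta_k .
\end{equation}
Under A5, $\omega_k(f_0)\to0$ as $k\to\infty$, and (b) follows.

\textit{\textbf{Step 4:}} Let $0<t\le L_1$. Consider a parallelepiped $\Pi$ from Lemma \ref{lem:cover}, with $|u-\ell|\le t$ on $\Pi\cap\Omega$ for an affine $\ell$. The points of $\Pi\cap\Omega$ where $u>3t$ belong to $P=\Pi\cap\{\ell>2t\}\in\mathcal P$, and $u>t$ on $P\cap\Omega$. By (\ref{mean}), $N(P)\le4\tau_n^2/t^2$. Treating $-u$ in the same way and summing over the cover gives
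\[n^{-1}\#\{i:|u(X_i)|>3t\}\le C\rho_nt^{-(d+4)/2}.\]
For $t>L_1$ the left side is zero. Consequently,
\[\frac1n\sum_{i=1}^nu(X_i)^2\le C\int_0^\infty t\min\{1,\rho_nt^{-(d+4)/2}\}\,dt\le C\rho_n^{4/(d+4)},\]
and (\ref{close}) completes the proof of (c). \qed

\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

We work on $\mathcal E_n\cap\mathcal A_n$. For $n\ge n_0$, this event has probability at least $1-3n^{-2}$ and implies $\eta_0\le1$. The bounds of Appendix \ref{app:cons} are therefore available.

\textit{\textbf{Step 1:}} Choose $\delta=2^{-k}$ within a factor of two of $\rho_n^{1/(d+2+2\alpha)}$. Then $\omega_k(f_0)\le L\delta^\alpha$, and $\mathcal A_n$ gives $\eta_k\le C\delta^{-1-d/2}\sqrt{\rho_n}\le C\delta^\alpha$. Parts (a) and (b) follow from (\ref{oracle0}) and (\ref{oracle1}).

\textit{\textbf{Step 2:}} Take $\rho=\rho_n$ in (\ref{crit}), and let $(f,g)$ be $(\tilde f_n,f_0)$ in either order. Fix $x\in\Omega$, and put $t=t_g(x)$, which is at most $L_1$ by (\ref{size}). Each body $B$ in Lemma \ref{lem:comp} contains, by John's theorem, a parallelepiped $P$ with $\vol(P)\ge c\vol S_g(x,t)=c\rho_n/t^2$. By (\ref{size}), $P$ is large enough for $\mathcal A_n$ to apply, so $N(P)\ge c(\log n)/t^2$. By (\ref{mean}), $P$ contains a point where $f-g\le Ct$. Lemma \ref{lem:comp} now gives $f(x)-g(x)\le Ct_g(x)$. Using both orders, we obtain
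\[|\tilde f_n-f_0|\le C(t_{\tilde f_n}+t_{f_0})\quad\text{on }\Omega .\]
Lemma \ref{lem:key} and (\ref{close}) yield $\int_\Omega|\hat f_n-f_0|^{d+4}\le C\rho_n^2$.

\textit{\textbf{Step 3:}} Combining this with (a) gives $\int_\Omega|\hat f_n-f_0|^p\le C\rho_n^\nu$, with $p$ and $\nu$ as in (\ref{pnu}). Lemma \ref{lem:GN}, applied to each realization, gives the bound on $\Omega_\vartheta$. The same lemma with $\alpha=0$ gives the bound on $\Omega$. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

The logarithm in Theorem \ref{thm:rates} is the price of testing all locations and shapes at one threshold. To remove it, we estimate each value $f_0(x)$ separately. The threshold for an ellipsoid grows with its discrepancy from the candidate function's own section at $x$.

\textit{\textbf{Step 1:}} We define a preliminary estimator. Take $\rho=1/n$ in (\ref{crit}), fix $x\in\Omega$, and abbreviate $t_f=t_f(x)$ and $S_f=S_f(x,t_f)$. Let $\mathcal D_n$ be the finite set of $E\in\mathcal D$ with $E\subset\Omega$ and $\vol(E)\ge1/n$. Put
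\[R_f(E)=\min\{R\ge2:E\subset x+RS_f,\ \vol(E)\ge\vol(S_f)/R\}.\]
Choose $\delta=2^{-k}$ within a factor of two of $n^{-1/(d+2+2\alpha)}$, and let $Q\in\Q_k$ contain $x$. Define
\[T_x(f)=\max_{E\in\mathcal D_n}\frac{Z_E(f)}{\log R_f(E)}+\max_{Q'\in\Q_{k+2},\,Q'\subset Q}Z_{Q'}(f).\]
Let $f^x$ minimize $T_x$ over $\F(\alpha,L)$, and set $\hat\phi(x)=f^x(x)$. The criterion is measurable in $x$ and the data, and continuous in $f$ on a compact metric space. So the minimizer exists and can be chosen measurably.

Write $T=T_x(f_0)$. For $j\geq1$, Lemma \ref{lem:dict} shows that at most $2^{C(j+1)}$ ellipsoids have $2^j\le R_{f_0}(E)<2^{j+1}$. Conditioning on the design and using A4, we get
\[\PP(T>2\lambda)\le\sum_{j\ge1}2^{C(j+1)}e^{-c\lambda^2j^2}+Ce^{-c\lambda^2}.\]
Thus every moment of $T$ is bounded, uniformly in $n$, $x$ and $f_0$.

\textit{\textbf{Step 2:}} We show that, on $\mathcal A_n$,
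\begin{equation}\label{point}
|\hat\phi(x)-f_0(x)|\le C(1+T)^{d+2}\,t_{f_0}(x).
\end{equation}
Label the functions $f^x$ and $f_0$ as $h_1,h_2$ so that their critical heights satisfy $t_1\le t_2$, and let $S_1,S_2$ be the corresponding sections. Both functions have $T_x(h_i)\le T$. Let $D\ge2$ be the least number with $S_1\subset DS_2$ and $S_2\subset DS_1$.

Let $\{i,j\}=\{1,2\}$, and consider Lemma \ref{lem:comp} with $g=h_i$, $f=h_j$ and $t=t_i$. Each body $B$ there contains some $E\in\mathcal D$ with $\vol(E)\ge c\vol(S_i)=c/(nt_i^2)$. By (\ref{size}) and $\mathcal A_n$, we have $E\in\mathcal D_n$ and $N(E)\ge c/t_i^2$. Also, $R_{h_i}(E)\le C$ and $R_{h_j}(E)\le CD^d$. The average of $h_j-h_i$ over the design points in $E$ is therefore at most
\[\{Z_E(h_1)+Z_E(h_2)\}/\sqrt{N(E)}\le CT(\log D)\,t_i .\]
Let $\ell_i$ support $\bar h_i$ at $x$. With $A=C(1+T\log D)\ge2$, Lemma \ref{lem:comp} gives
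\begin{equation}\label{twoside}
\bar h_j\le\ell_i+At_i\quad\text{on }x+S_i/(16d).
\end{equation}
In particular, $|h_1(x)-h_2(x)|\le At_2$. For $v\in S_i/(16d)$, adding (\ref{twoside}) at $x+v$ and at $x-v$ then gives
\[\bar h_j(x+v)+\bar h_j(x-v)-2h_j(x)\le4At_2 .\]
By (S1), it follows that
\[S_1\subset64dA\,S_2,\qquad S_2\subset64dA\,(t_2/t_1)\,S_1 .\]
The first inclusion and (\ref{crit}) imply $(t_2/t_1)^2=\vol(S_1)/\vol(S_2)\le(64dA)^d$. Hence $D\le(64dA)^{1+d/2}$. Substituting this into the definition of $A$ gives $A\le C(1+T\sqrt A)$, so $A\le C(1+T)^2$. Finally,
\[|h_1(x)-h_2(x)|\le At_2\le CA^{1+d/2}t_1\le C(1+T)^{d+2}\,t_{f_0}(x),\]
which is (\ref{point}).

\textit{\textbf{Step 3:}} We complete the proof of (a). On $\mathcal A_n$, apply Lemma \ref{lem:cube} to $u=f^x-f_0$ on $Y=Q$. We may take $\mu=2L\delta^\alpha$ and $a=CT(n\delta^d)^{-1/2}\le CT\delta^{1+\alpha}$, with $b=\nabla u(x)$ if $\alpha>0$ and $b=0$ if $\alpha=0$. This gives
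\[|\hat\phi(x)-f_0(x)|\le C(1+T)\delta^{1+\alpha}.\]
Let $p$ and $\nu$ be as in (\ref{pnu}). Use (\ref{point}) for $d+4$ of the powers and the last bound for the rest. By Step 1, Lemma \ref{lem:key} and (\ref{An}),
\[\E\int_\Omega|\hat\phi-f_0|^p\le C\delta^{(1+\alpha)(p-d-4)}\int_\Omega t_{f_0}(x)^{d+4}dx+(2L)^p\,\PP(\mathcal A_n^c)\le Cn^{-\nu}.\]
Let $\check f_n$ be the $L_p(\Omega)$ projection of $\hat\phi$ onto $\F(\alpha,L)$. Then $\|\check f_n-f_0\|_p\le2\|\hat\phi-f_0\|_p$, and Lemma \ref{lem:GN} with $\rho=1/n$ proves (a).

\textit{\textbf{Step 4:}} We construct the functions for the lower bounds. Fix $k\in\{1,d\}$ and a small $w>0$. Put $\gamma=w^\alpha$ and $t=\gamma w$, so that $w\le\sqrt t\le\gamma\le1$. Define $\varphi$ on $[0,1]$ by $\varphi(0)=\varphi'(0)=0$, with $\varphi''=\gamma/w$ on the intervals
\[[j\gamma,j\gamma+w],\qquad0\le j<\lfloor1/\gamma\rfloor,\]
and $\varphi''=0$ elsewhere. Then $0\le\varphi'\le1$. Over a distance $h\leq1$, the function $\varphi'$ increases by at most $\min\{\gamma h/w,\,h+\gamma\}\le2h^\alpha$. Set
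\[f_*(x)=\sum_{i\le k}\varphi(x_i)+\frac12\sum_{i>k}x_i^2 .\]

Form boxes by taking one of the above intervals in each of the first $k$ coordinates, and an interval $[j\sqrt t,(j+1)\sqrt t]\subset[0,1]$, with $j$ an integer, in each remaining coordinate. This produces $m$ boxes with disjoint interiors and common volume $v=w^kt^{(d-k)/2}$, where $mv\ge2^{-d}(w/\gamma)^k$. On each box the Hessian of $f_*$ is $tG^2$, where $G$ is the diagonal matrix of reciprocal side lengths.

Fix a nonzero smooth $\psi$, compactly supported in $(0,1)^d$, whose Hessian has operator norm at most one. Let $a_j$ be the lower corner of the $j$th box, and put
\[\psi_j(x)=t\,\psi(G(x-a_j)),\qquad f_\theta=c_1\Bigl(f_*+\sum_{j=1}^m\theta_j\psi_j\Bigr),\quad\theta\in\{0,1\}^m .\]
Each $f_\theta$ has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian, so it is convex. The gradient of $\sum_j\theta_j\psi_j$ is bounded by $C\gamma$ and is $(C\gamma/w)$-Lipschitz. Its increments over a distance $h$ are thus at most $Ch^\alpha$. Hence $f_\theta\in\F(\alpha,L)$ for a small constant $c_1$.

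\textit{\textbf{Step 5:}} Changing one $\theta_j$ alters $f_\theta$ only on the $j$th box, where $\int|\partial_1\psi_j|^q=c\gamma^qv$. The Kullback--Leibler divergence between the two laws of the sample is at most $Cnt^2v$. Choose $w$ so that
\[nt^2v=nw^{k+(1+\alpha)(d-k+4)/2}=1 .\]
Assouad's lemma \citep[Theorem 2.12]{Tsy} says that, when neighboring hypotheses have bounded divergence, any estimator of $\theta$ has expected Hamming error at least $cm$. Estimate $\theta_j$ by whichever of the two possible gradients is closer to $\hat g$ in $L_q$ on the $j$th box. Each error then costs at least $c\gamma^qv$, so
\[\max_\theta\E\int_\Omega|\hat g-\nabla f_\theta|_\infty^q\ge cm\gamma^qv\ge cw^{\alpha q+(1-\alpha)k}.\]
The choices $k=1$ and $k=d$ give the second and third lines of (\ref{rate}). The construction with $\alpha=1$ gives the first line, because $\F(1,L)\subset\F(\alpha,L)$. This proves (b).

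\textit{\textbf{Step 6:}} For (c), take $k=d$ and choose $w$ so that $nt^2v=nw^{d+2+2\alpha}=c_2\log n$. Since $\alpha>0$, we have $m\ge(2\gamma)^{-d}\ge n^c$ for large $n$, with an exponent that does not depend on $c_2$. Consider the $m+1$ functions $f_\theta$ with at most one nonzero $\theta_j$. In the supremum norm, they are separated by $ct$ and their gradients by $c\gamma$. For small $c_2$, the divergence of each law from the one with $\theta=0$ is at most $(\log m)/10$. By Theorem 2.5 of \citet{Tsy}, every test among these hypotheses has maximal error probability bounded away from zero. Since $t=w^{1+\alpha}$ and $\gamma=w^\alpha$, this proves (c). \qed

\end{document}
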